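# Transformers Learn Compositional Reasoning on Deep Trees without a Drive Floor and in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that evaluates a tree by Chain-of-Thought (CoT) must learn which children and which operation to read at each node. Gradient descent from zero is known to learn this routing under two hypotheses: a positive drive floor, so far verified only at height two, and an equicorrelated dictionary of linearly independent tokens. We keep the model, loss, and algorithm, and relax both hypotheses. For stationary random formulas on complete binary trees of every sufficiently large height, we prove convergence with no drive assumption. The loss is $\Theta(1/(\alpha t))$ at effective step $\alpha$, with constants independent of the height. This class includes parity and modular addition, for which we show that the drive floor is false. We then prove convergence for a class of dictionaries that contains $M$ fixed random tokens in dimension $\mathrm{polylog}(M)$. The trained model therefore generalizes to trees whose size is superpolynomial in the dimension. Finally, we show that the proposed extension to all full-rank dictionaries is false for every choice of step sizes.

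## 1 Introduction

Chain-of-Thought lets a transformer store intermediate results and reuse them (Wei et al., 2022). Formula evaluation is a basic instance. The leaves of a tree hold symbols, and every other node applies a gate to the values of its children. Transformers can represent this computation (Yehudai et al., 2025). Showing that they learn it is harder, because each step reads the model's own imperfect earlier outputs.

Anonymous (2026), cited below as [A], proves a convergence theorem for this problem. It assumes a *drive floor*: each attention head must benefit from sharper routing until its margin reaches a threshold, whatever the nonnegative margins of the other heads. This is certified, by computer, for Boolean trees of height two. On deep trees there is a competing effect. A high node can do better by reading an unrelated leaf than by reading its true child, whose value is still poorly computed. We therefore ask:

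**(Q1)** *Does gradient descent learn routing on deep trees without an assumption on the loss landscape?*

The theorem of [A] also requires $M$ linearly independent tokens with equal pairwise inner products. A test tree can then have no more nodes than the embedding has dimensions. That work leaves open both general full-rank dictionaries and dictionaries with more tokens than dimensions.

**(Q2)** *For which dictionaries does convergence from zero persist?*

Our contributions are as follows.

- *A sharp rate at every large depth.* For stationary random formulas on complete binary trees, we prove matching upper and lower bounds on the loss (Theorem 1). With $V$ nodes, $O(V/\varepsilon)$ iterations reach loss $\varepsilon$. The conditional budget of [A] is at least of order $V^3/\varepsilon$, and its drive floor fails on standard members of this class (Proposition 1).
- *Overcomplete dictionaries.* We replace equicorrelation and full rank by an entrywise condition on the squared Gram matrix (Theorem 2). Random tokens satisfy it in dimension $O(\log^{11}M)$. Full rank alone is insufficient, even with a bounded condition number (Theorem 3).
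- *Generalization beyond the dimension.* The trained model evaluates trees with $\exp(\Omega(d^{1/11}))$ nodes in dimension $d$. Over a polynomial time horizon, our test bound also saves a factor $M^2$ relative to [A] (Theorem 4).

### 1.1 Related Works

**Compositional reasoning tasks.** The model is that of [A], and so are four tools that we use: the reduction to margins, the expansion into random executions, the null-witness barrier, and the descent inequality at large margins. Appendix A reproves the forms we need. Kim & Suzuki (2025) and Huang et al. (2026) analyze CoT training for parity. Other training analyses concern state tracking (Huang et al., 2025), path finding (Yang et al., 2025), and graph search (Ma & Sojoudi, 2026).

**Non-orthogonal embeddings.** Wang et al. (2024) learn sparse token selection in logarithmic dimension. Their model averages over resampled positional encodings, which restores an exact symmetry. Our dictionary is drawn once and has no such symmetry. Vural et al. (2026) treat fixed random embeddings and finite samples for factual recall, over three gradient steps. We follow the whole population trajectory.

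**Other training dynamics.** Our mean-field model is diagonal in the decomposition of Efron & Stein (1981), like the classical noise operator (O'Donnell, 2014). The idea that weak convexity makes gradient steps almost non-expansive comes from stability analyses such as Richards & Kuzborskij (2021) and Deora et al. (2023). Our counterexample resembles gradient starvation (Pezeshki et al., 2021) and the suboptimal token selection studied by Ataee Tarzanagh et al. (2023).

**Notations.** We write $\|X\|_{\max}$ for the largest absolute entry, $a^+=\max\{a,0\}$, $R=I_M-\mathbf 1\mathbf 1^\top/M$, and $\Lambda=1+\log M$. Positive constants $c,C$ may change from line to line.

## 2 Problem Setup and Transformer Architecture

A *task* is a distribution over ordered rooted trees of bounded size. Each leaf holds a symbol in $[q]$, and each internal node $n$ holds a gate $f_n:[q]^{a_n}\to[q]$, where $a_n$ is its number of children. Bottom-up evaluation defines the true values $y_n$. The height of a node is its largest distance to a leaf below it.

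### 2.1 Embedding Construction

The dictionary is $B=[b_1,\dots,b_M]\in\mathbb R^{d\times M}$, with Gram matrix $G=B^\top B$. Here $M$ is at least the number of nodes. A uniformly random injection $\iota$, independent of the tree, gives node $n$ the token $b_{\iota(n)}$. Each node also stores a state $z_n\in\mathbb R^q$. It equals $e_{y_n}$ at a leaf and is initially zero at an internal node. The gate code is $e_{f_n}$ at an internal node and zero at a leaf.

### 2.2 Transformer Architecture and Iterative CoT Process

There is one head per child slot and one function head. Head $h$ has a trainable matrix $W^h$ and a score table $Z^h=B^\top W^hB$.

- The pool of child head $h$ consists of all nodes in slot $h$. The key of a candidate is the identity of its parent.
- The pool of the function head consists of all nodes. The key of a candidate is its own identity.

An internal node $n$ makes one *read* with the function head and one for each of its slots. A read takes a softmax over the pool, with score $Z^h_{j,\iota(n)}$ for key $j$. The candidate with key $\iota(n)$ is *correct*. The total attention on the other candidates is the *wrong mass* of the read. The *gaps* are $g^h_{jk}=Z^h_{kk}-Z^h_{jk}$ for $j\ne k$.

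At CoT step $i$, each node $n$ of height $i$ reads an attention average $c$ of gate codes and attention averages $u_1,\dots,u_{a_n}$ of states. States of height at least $i$ are still zero. The node then writes

$$z_n=\mathsf C(c;u_1,\dots,u_{a_n}):=\sum_{f\text{ of arity }a_n}\ \sum_{v\in[q]^{a_n}}c_f\prod_h(u_h)_{v_h}\,e_{f(v)}.$$

Let $\mathcal A$ be the set of heads that, with positive probability, make a read from a pool of size at least two. We assume $\mathcal A\neq\varnothing$. The other heads do not affect training, and we ignore them.

## 3 Training Dynamics and Convergence Analysis

### 3.1 Training Process

The loss of an instance is $\ell=\frac12\sum_n\|z_n-e_{y_n}\|_2^2$, and $\mathcal L=\mathbb E\,\ell$. Gradient descent (GD) is

$$W_{t+1}=W_t-\eta\nabla\mathcal L(W_t),\qquad W_0=0.$$

For *margins* $x\in\mathbb R^{\mathcal A}$, let $F(x)$ be the loss at the tables $Z^h=x_hR$. It depends on neither $B$ nor $M$. By symmetry,

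$$\nabla_{Z^h}\mathcal L\big|_{Z=xR}=\frac{\partial_hF(x)}{M-1}R.\tag{1}$$

Suppose that $B$ is equicorrelated, so that $G=\lambda I+\beta\mathbf 1\mathbf 1^\top$ and $GRG=\lambda^2R$. Then (1) gives $Z^h_t=x_{h,t}R$, where $\alpha=\eta\lambda^2/(M-1)$ and

$$x_{t+1}=x_t-\alpha\nabla F(x_t),\qquad x_0=0.\tag{2}$$

Let $K$, $N_c$, $N_*$, and $I_*$ bound the height, arity, pool size, and number of internal nodes. Put $D=(N_c+1)\sum_{j<K}N_c^j$, $b_*=\log(2D(N_*-1))$, and $L_d=16I_*D^2$. Two conditions from [A] will be used.

**(P) Drive floor.** $g_*:=\min_{h\in\mathcal A}\inf\{-\partial_hF(x):x\ge0,\ x_h\le b_*\}>0$.

**(W) Null witnesses.** For every child head $h\in\mathcal A$, with positive probability some node $n$ reads with head $h$ while the pool contains a node at least as high as $n$.

Theorem 3 of [A] assumes (P) and $\alpha\le1/L_d$. It states that (2) reaches loss $\varepsilon$ within $O(1+b_*/(\alpha g_*)+|\mathcal A|/(\alpha\varepsilon))$ steps and stays below that level. On complete binary trees, $L_d=\Theta(V^3)$. Condition (W) is the hypothesis that [A] uses for generalization. Complete trees of height at least two satisfy it.

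### 3.2 Theoretical Results

**Definition 1 (Stationary binary task).** The shape is the complete binary tree of height $K$, with $V=2^{K+1}-1$ nodes. The leaves have law $\pi$, the gates have law $\nu$, and all are independent. The law $\nu$ is invariant under exchanging the two operands. Moreover, $f(X,Y)\sim\pi$ for independent $f\sim\nu$ and $X,Y\sim\pi$.

Examples with uniform leaves include XOR, addition modulo $q$, a uniform choice among AND, OR, and XOR, and uniformly random truth tables. By Brouwer's theorem, every exchange-invariant gate law has a stationary leaf law.

**Theorem 1 (Convergence without a drive floor).** *For every $q$ there are $K_0,c,C>0$ with the following property. For every stationary binary task over $[q]$ of height $K\ge K_0$ and every $0<\alpha\le c/V$, the iterates (2) satisfy*

$$F(x_t)\le\frac{C}{\alpha t}\quad\text{when }\alpha t\ge C,\qquad\quad F(x_t)\ge\frac{c}{V^{-1}+\alpha t}\quad\text{for all }t.$$

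The proof is in Appendix B and needs no computer assistance. It shows that the benefit of correct routing at low nodes outweighs the adverse effect at high nodes, in a suitable combination of the heads. A potential function turns this inequality into convergence. Verifying (P) would not work, as the next result shows.

**Proposition 1 (The drive floor fails on deep trees).** *Consider a stationary binary task in which $f(a,Y)\sim\pi$ for every fixed $a\in[q]$. Examples are XOR, modular addition, and uniformly random truth tables. Then $g_*<0$ for all sufficiently large $K$.*

The proof is in Appendix C. The appendix of [A] also gives a variant of (P) restricted to equal child margins. Proposition 1 does not address that variant, which is likewise unverified beyond height two.

We next turn to general dictionaries. Rescale $B$ so that $\max_j\|b_j\|_2=1$. For a scale $s>0$, define the *coherence*, the *defect*, and the effective step by

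$$\mu=\max_{j\ne k}|G_{jk}|,\qquad\Delta=\|GRG/s-R\|_{\max},\qquad\alpha=\frac{\eta s}{M-1}.$$

**Theorem 2 (Convergence without equicorrelation or full rank).** *Consider either a task from Theorem 1, with $\alpha_0=c/V$, or any task satisfying (P) and (W), with $\alpha_0=1/L_d$. For every $\kappa\ge1$ there is a constant $C$, depending only on the task and $\kappa$, such that the following holds. If*

$$\|G\|_{\rm op}\le\kappa s\qquad\text{and}\qquad\Delta\,\Big(1+\frac{M\mu^2}{s}\Big)\,\Lambda^4\,e^{C(1+\mu\Lambda^2)}\le1,\tag{3}$$

*then GD from zero with any $0<\alpha\le\alpha_0$ satisfies $\mathcal L(W_t)\le C/(1+\alpha t)$ for all $t$.*

Equicorrelated dictionaries have $\Delta=0$ at $s=\lambda^2$. The main new case is a random dictionary.

**Corollary 1 (Random tokens).** *For each task in Theorem 2 there is a constant $C$ such that the following holds whenever $d\ge C\Lambda^{11}$. Draw the tokens independently and uniformly from $\{\pm d^{-1/2}\}^d$, and set $s=1+M/d$. With probability at least $1-1/M$, condition (3) holds with an absolute constant $\kappa$.*

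Both proofs are in Appendix D. A direct stability estimate would lose a power of $M$. We avoid that loss because the negative curvature along the trajectory is summable in time.

Some geometric condition is necessary.

**Theorem 3 (Full rank is not enough).** *Let the tree be a root with one leaf child. This task satisfies (P) and (W). Let $d=M\ge46$, $b_2=6e_1+e_2$, and $b_j=e_j$ for $j\ne2$. Then $B$ is invertible, with condition number below $38$. For every sequence of nonnegative step sizes, GD from zero satisfies*

$$g_{21}\le0\qquad\text{and}\qquad\mathcal L(W_t)\ge\frac1{8M(M-1)}\qquad\text{for all }t.$$

The proof is in Appendix E. Since $B$ is invertible, $\inf\mathcal L=0$, so this is a failure of optimization.

## 4 Generalization Analysis

Consider a test tree with $V'\le M$ nodes. For an internal node $n$, let $A_n$ be the number of wrong candidates, summed over all reads in the subtree of $n$. As in [A], put $\Gamma=\sum_nA_n^2$. Then $\Gamma\le4V'^5$.

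**Theorem 4 (Generalization along the trajectory).** *Assume the hypotheses of Theorem 2. Consider any test tree whose reads from pools of size at least two use heads in $\mathcal A$. For all gates, leaf symbols, and distinct identities on this tree,*

$$\ell(W_t)\le\frac{C\,\Gamma}{1+\alpha t}\quad\text{when }\alpha t\le M^8,\qquad\quad\ell(W_t)\le\frac{C\,\Gamma M^2}{1+\alpha t}\quad\text{for all }t.$$

The proof is in Appendix F. The second bound is the transfer inequality of [A] applied to our trajectory. The first saves a factor $M^2$ because we control every score separately.

**Depth and capacity.** If $\ell<1/4$, then the largest coordinate of every state is the true symbol. For large $M$, the model at time $\alpha t=CM^5$ therefore evaluates all such trees with at most $M$ nodes, whatever their depth. Corollary 1 permits $M=\exp(\Omega(d^{1/11}))$, whereas the training guarantee of [A] requires $M\le d$.

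## 5 Conclusion and Limitations

Gradient descent learns tree-structured routing on deep random formulas, including ones that violate the drive floor. It does so with far fewer dimensions than tokens, although full rank by itself is not sufficient.

Theorem 1 is restricted to complete binary trees with stationary, exchange-invariant laws, and we do not compute $K_0$. The constants in Theorems 2 and 4 depend on the training task, including its height, in a way that we do not track. The exponent $11$ is not optimized. The counterexample uses tokens of unequal norms, so arbitrary unit-norm dictionaries remain open. As in [A], the gradients are population gradients and the semantic module is fixed.

## A Auxiliary Lemmas

Constants in this appendix depend only on the task. Apart from the lower Hessian bound in Lemma 1(b), the arguments follow [A].

To prove (1), note that $\mathcal L$ is invariant under relabeling the identities and under adding a constant to a column of a table. At $Z=xR$, the gradient therefore has constant diagonal entries, constant off-diagonal entries, and zero column sums. It is thus a multiple of $R$, and $\|R\|_F^2=M-1$ determines the multiple.

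The loss of an instance depends on the tables only through $Z[\iota]=(Z^h_{\iota(u)\iota(v)})_{h,u,v}$, which has bounded dimension.

**Lemma 1.** *View $\ell$ as a function of $Z[\iota]$. Let $\omega$ be the largest wrong mass, and let $\omega_n$ be the sum of the wrong masses in the subtree of $n$.*

*(a) On any tree, $\ell\le\sum_n\min\{1,\omega_n\}^2$. In particular, $\ell\le C\omega^2$ on training trees.*

*(b) $\|\nabla\ell\|\le C\ell$ and $-C\omega\ell\,I\preceq\nabla^2\ell\preceq C\ell\,I$.*

*(c) If $\omega\le c$, then $\ell'\le-\ell/2$ along any direction that raises every gap at a rate in $[1/2,3/2]$.*

*Proof.* Execute node $n$ by drawing one source for each read from its attention weights. Evaluate each written internal source by a fresh execution. An unwritten source, a zero or mismatched gate code, or a null operand makes the output null. By multilinearity, $(z_n)_a$ is the probability of output $a$.

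Hence $\ell=\frac12\sum P^2$, where $P$ ranges over the probabilities of the events "output $\ne y_n$" and "output $=a$" for $a\ne y_n$. Each of these events requires a wrong draw. For a fixed $n$, the events of the second kind are disjoint subsets of the first. A union bound on the first wrong draw gives (a).

The probability $p$ of an execution is a product of boundedly many softmax weights. In a unit direction, $|(\log p)'|\le C$. Also, $-(\log p)''$ is a sum of variances under attention distributions. Each variance is at most $C\omega$, as one sees by centering at the correct candidate. Thus $|P'|\le CP$ and $-C\omega P\le P''\le CP$, which gives (b).

In (c), an execution with a wrong draw has $(\log p)'\le-1/2+C\omega\le-1/4$. Hence $P'\le-P/4$. □

**Lemma 2.** *Assume (W), and let $g(Z)$ be the smallest gap. Then*

$$F(x)\ge c\max_h\min\{1,e^{-2x_h}\},\qquad\mathcal L(Z)\ge cM^{-2}\min\{1,e^{-2g(Z)}\}.$$

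*Proof.* For each head, with positive probability some read has a wrong candidate whose content is zero. For the function head, any leaf is such a candidate. If it receives attention $p$, the written state has mass at most $1-p$, so $\ell\ge p^2/2$. At $Z=xR$, we have $p\ge1/(e^{x_h}+N_*)$.

In general, let $g^h_{jk}=g(Z)$. With probability at least $c/M^2$, such a read by head $h$ has query identity $k$ and the zero candidate has key $j$. In that case $p\ge1/(e^{g(Z)}+N_*)$. □

## B Proof of Theorem 1

Constants in this appendix depend only on $q$, and $K$ is large. At $Z=xR$, head $h\in\{1,2,f\}$ has pool size $N_h$ and wrong mass

$$\delta_h=\frac{N_h-1}{e^{x_h}+N_h-1}.$$

Put $\gamma_h=1-\delta_h$. A read equals $\gamma_h$ times the correct content plus $\delta_h$ times the average wrong content. Thus $F$ is a polynomial in $\boldsymbol\delta=(\delta_1,\delta_2,\delta_f)$. Write

$$\delta=\max_h\delta_h,\qquad Q=V\delta\min\{1,V\delta\}.$$

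### B.1 The mean-field model

Set $m_0=1$ and $\theta=\gamma_f+\delta_f/2$. For all $i\ge1$, define

$$w_i=\sum_{0\le j<i}2^{-j-1}m_j,\qquad u_{i,h}=\gamma_hm_{i-1}+\delta_hw_i,\qquad m_i=\theta\,u_{i,1}u_{i,2}.\tag{4}$$

Put $\hat z_n=e_{y_n}$ at leaves. At a node of height $i$ with children $n_1,n_2$, put

$$\hat z_n=\mathsf C\big(\gamma_fe_{f_n}+\delta_f\nu/2;\ \gamma_1\hat z_{n_1}+\delta_1w_i\pi,\ \gamma_2\hat z_{n_2}+\delta_2w_i\pi\big).$$

This state depends only on the subtree of $n$ and has mass $m_i$. Stationarity gives $\mathbb E\hat z_n=m_i\pi$. Let $\hat F$ be the population loss of these states.

**Lemma 3 (Approximation).** *On $[0,1]^3\setminus\{0\}$, every partial derivative in $\boldsymbol\delta$ of order $k\le2$ satisfies*

$$|\partial^kF|+|\partial^k\hat F|\le CQ/\delta^k,\qquad|\partial^k(F-\hat F)|\le o(1)\,Q/\delta^k.$$

*Here $o(1)\to0$ as $K\to\infty$, uniformly in $\boldsymbol\delta$, $\pi$, and $\nu$.*

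*Proof.* By Cauchy's estimates, it suffices to prove the case $k=0$ on the complex polydisc of radius $\epsilon\delta$ about $\boldsymbol\delta$, for a small absolute $\epsilon$. The quantities $\delta$ and $Q$ refer to its center. We use the $\ell_1$ norm, for which $\|\mathsf C(c;u,v)\|\le\|c\|\|u\|\|v\|$.

*Norms.* At height one, at least half of the wrong candidates of each read have zero content. In both models, the written state therefore has norm at most $\prod_h(1-\delta_h/2+2\epsilon\delta)\le1-\delta/3$.

At greater heights, height-one nodes have weight at least $1/5$ in each wrong child average. By induction, child reads have norm at most $(1+2\epsilon\delta)(1-\delta/15)$, and gate reads have norm at most $1+2\epsilon\delta$. Choose $\epsilon$ so that $(1+2\epsilon\delta)^3(1-\delta/15)\le1$. Then all states have norm at most one. Moreover, above height one, a change in a correct child's state passes through the correct term of the read with factor at most one.

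Changing the three arguments of $\mathsf C$ one at a time shows that the residual at height $i$ is at most twice the residual at height $i-1$, plus $C\delta$. In both models the residual is therefore at most $C\min\{1,2^i\delta\}$. Consequently,

$$|F|+|\hat F|\le C\sum_{i\le K}2^{K-i}\min\{1,2^i\delta\}^2\le CQ.$$

*Differences.* Let $\chi_i$ be the largest value of $\mathbb E\|z_n-\hat z_n\|$ at height $i$. Let $\psi_i$ be the largest expected distance, at height $i$, between a wrong average and its replacement $w_i\pi$ or $\nu/2$. The same telescoping gives $\chi_i\le2\chi_{i-1}+C\delta\psi_i$. Hence

$$\chi_i\le C\delta\,2^i\sum_{l\le i}2^{-l}\psi_l.$$

A child read has $2^K-2$ wrong candidates. The number $n_j$ of them at height $j$ is $2^{K-1-j}$ or one less. The mean-field states at a fixed height are independent, so their sum deviates from its mean by at most $\sqrt{qn_j}$ in expectation. The gates are also independent, and they take at most $q^{q^2}$ values. Therefore

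$$\psi_i\le C2^{-K/2}+C\sum_{j<i}2^{-j}\chi_j\le C2^{-K/2}+CK\sum_{l<i}2^{-l}\psi_l.$$

The discrete Gronwall inequality gives

$$\psi_i\le C2^{-K/2}\prod_{l\ge1}(1+CK2^{-l})\le2^{-K/2}e^{C\log^2K}.$$

Finally, $|F-\hat F|\le C\sum_i2^{K-i}\min\{1,2^i\delta\}\chi_i\le CKQ\max_i\psi_i=o(1)Q$. □

For a node $n$ of height $i$, let $e_{y_n}=\sum_SY_S$ be the orthogonal Efron–Stein decomposition. Here $S$ ranges over sets of gates and leaves in the subtree of $n$, and $Y_\varnothing=\pi$. Let $S_h$ be the part of $S$ in the subtree of child $h$. The *type* of $S$ is the number of nonempty sets among $S_1,S_2$.

**Lemma 4 (Diagonalization).** *We have $\hat z_n=\sum_Sa_SY_S$, with $0\le a_S\le a_\varnothing=m_i$. At leaves, $a_S=1$. At internal nodes, $a_S$ is the product of the following factors:*

- *$\gamma_f$ if $S$ contains the gate of $n$, and $\theta$ otherwise;*
- *for each $h\in\{1,2\}$, $\gamma_ha_{S_h}$ if $S_h\ne\varnothing$, and $u_{i,h}$ otherwise.*

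*The total weight $\sigma_k=\sum_{S\text{ of type }k}\mathbb E\|Y_S\|_2^2$ is the same at every height, and $\sigma_0\ge\|\pi\|_2^2\ge1/q$.*

*Proof.* By multilinearity and independence, $Y_S=\mathsf C(c;Y_{S_1},Y_{S_2})$. Here $c=e_{f_n}-\nu$ if $S$ contains the gate of $n$, and $c=\nu$ otherwise. The mean-field gate read is $\theta\nu+\gamma_f(e_{f_n}-\nu)$. By induction, the child reads are $u_{i,h}\pi+\sum_{S_h\ne\varnothing}\gamma_ha_{S_h}Y_{S_h}$. Expanding gives the formula for $a_S$, and the bounds follow by induction.

Summing $Y_{S_h}$ over nonempty $S_h$ gives $e_{y_{n_h}}-\pi$. Thus $\sigma_k$ depends only on the law of $(f_n,y_{n_1},y_{n_2})$. This law is $\nu\otimes\pi\otimes\pi$ at every height. □

It follows that

$$\hat F=\frac12\sum_{i=1}^K2^{K-i}\sum_S(1-a_S)^2\,\mathbb E\|Y_S\|_2^2.\tag{5}$$

### B.2 The function head

Fix a small absolute $c_0>0$. Let $i_0$ be the largest $i\in\{1,\dots,K\}$ with $2^i\delta\le c_0$, or $1$ if there is none. Then $2^{i_0}=\Theta(\min\{V,1/\delta\})$.

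**Lemma 5.** *We have $1-m_{i_0}\ge c2^{i_0}\delta$, $\hat F\ge cQ$, and $\partial_{\delta_f}\hat F\ge cQ/\delta$.*

*Proof.* The mass $m_i$ is a polynomial in $\theta$ with nonnegative coefficients, and it contains the term $(\theta\gamma_1\gamma_2)^{2^i-1}$. In particular,

$$1-m_i\le3\cdot2^i\delta.\tag{6}$$

The same term gives $\partial_\theta m_{i_0}\ge c2^{i_0}$ when $i_0>1$. When $i_0=1$, use $\partial_\theta m_1\ge1/4$ instead.

Next, $1-m_1\ge\delta/2$. Since $w_i\le1$, we also have

$$1-m_i\ge2(1-\delta)\,m_{i-1}(1-m_{i-1}).$$

Together with (6), this yields $1-m_{i_0}\ge c2^{i_0}\delta$.

Every $a_S$ is nondecreasing in $\gamma_f$. We may therefore keep only the term with $i=i_0$ and $S=\varnothing$, both in (5) and in its derivative. This proves the last two bounds. □

### B.3 The child heads

**Lemma 6.** *If $\delta_1=\delta_2=\delta>0$ and $\delta_f=0$, then $(\partial_{\delta_1}+\partial_{\delta_2})\hat F\ge cQ/\delta$.*

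*Proof.* Let $\gamma=1-\delta$, and let primes denote $d/d\gamma$. Write $u_i$ for the common value of $u_{i,1}$ and $u_{i,2}$, with $u_0=1$. Then $m_i=u_i^2$. Put $\xi_i=w_i-m_{i-1}$, so that $u_i=w_i-\gamma\xi_i$. From (4),

$$u_i'=-\xi_i+\delta w_i'+2\gamma u_{i-1}u_{i-1}',\qquad w_i'=\sum_{1\le j<i}2^{-j}u_ju_j'.\tag{7}$$

The first values are $u_1=1-\delta/2$, $u_1'=1/2$, and

$$\xi_2=\tfrac12-\tfrac34m_1,\qquad u_2=1-\tfrac54\delta+\delta^2-\tfrac3{16}\delta^3,\qquad u_2'=\tfrac54-2\delta+\tfrac9{16}\delta^2.$$

*Step 1: reduction to one scalar.* By (5), $-\hat F'=2^{K-1}\sum_k\sigma_kD_k$, where

$$D_k=\sum_{i\le K}2^{1-i}\big\langle(1-a_S)a_S'\big\rangle_{i,k}.$$

The bracket averages over sets of type $k$ at height $i$, with weights $\mathbb E\|Y_S\|_2^2/\sigma_k$. Types with $\sigma_k=0$ are omitted. For type $0$, we have $a_S=m_i$.

At height one, the coefficients of the three types are $u_1^2$, $\gamma u_1$, and $\gamma^2$. Their contributions to $D_0,D_1,D_2$ are

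$$X_0=u_1(1-u_1^2),\qquad X_1=\tfrac14\delta(3-\delta)(3-2\delta),\qquad X_2=2\gamma\delta(2-\delta)\ge\gamma^2X_1.$$

The height-two contribution to $D_0$ is $\tilde X_0=u_2(1-u_2^2)u_2'$.

Let $J\ge2$ be any index such that $u_i'\ge0$ for all $i<J$. Set $\lambda_i=0$ for $i<J$, and $\lambda_i=\xi_i^++2\gamma u_{i-1}\lambda_{i-1}$ for $i\ge J$. Define

$$\Omega=\sum_{i\ge J}2^{2-i}u_i\lambda_i=\sum_{l\ge J}2^{2-l}\xi_l^+\sum_{i\ge l}u_i\prod_{p=l}^{i-1}(\gamma u_p).\tag{8}$$

Suppose that $\Omega\le\min\{u_1,X_1\}$. Induction in (7) gives $w_i'\ge(u_1-\Omega)/4\ge0$ and $u_i'\ge-\lambda_i$.

A second induction gives $a_S'\ge-2u_i\lambda_i$ at height $i$. Indeed, each child factor of $a_S$ lies in $[0,u_i]$ and has derivative at least $-\lambda_i$, because $(\gamma a_{S_h})'\ge-2\gamma u_{i-1}\lambda_{i-1}$. For type $2$, the identity $a_S=\gamma^2a_{S_1}a_{S_2}$ also gives $a_S'\ge-4\gamma^2u_{i-1}\lambda_{i-1}$.

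Summing over heights yields $D_1\ge X_1-\Omega\ge0$ and $D_2\ge X_2-\gamma^2\Omega\ge0$. The negative terms of $D_0$ total at most $\Omega$. For $D_0$, we may also replace the factor $u_i$ in (8) by $u_i(1-u_i^2)$.

*Step 2: two estimates.* For $i\ge2$,

$$\xi_{i+1}=\gamma\xi_i+u_i-(1-2^{-i-1})u_i^2\le\gamma\xi_i+\tfrac27.\tag{9}$$

As long as $u_1',\dots,u_i'\ge0$, it follows that

$$u_{i+1}'\ge\gamma(2u_iu_i'-\xi_i)-\tfrac27.\tag{10}$$

Also, $\gamma\xi_lu_l=(w_l-u_l)u_l\le1/4$. If $u_i\le\bar u$ for all $i>J$, then (8) gives

$$\Omega\le\frac{2^{1-J}}{\gamma(1-\gamma\bar u)}.\tag{11}$$

We will use the bounds $\min\{u_i^2,w_2\}\le u_{i+1}\le\gamma u_i^2+\delta$, valid for $i\ge1$. When $\delta\le2/5$, the upper bound shows that $u_i\le2/3$ persists once it holds. In that range, (11) with $\bar u=2/3$ gives $\Omega\le3\cdot2^{1-J}$.

*Step 3: $\Omega\le\min\{u_1,X_1\}$ and $D_0\ge c\delta$.* We distinguish four ranges.

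**Range $2/5\le\delta\le1$.** Take $J=2$. Here $\xi_2\ge0$, so $u_2\le w_2\le9/16+\gamma/6\le2/3$. If $u_2,\dots,u_{i-1}\le2/3$, then

$$w_i\le w_2+\tfrac18w_2^2+\tfrac1{18}\le\tfrac23+\tfrac\gamma5,\qquad u_i\le\tfrac49\gamma+(1-\gamma)\big(\tfrac23+\tfrac\gamma5\big)\le\tfrac23.$$

Thus $u_i\le2/3$ for all $i\ge2$. By (9), the sum $T=\sum_{l\ge2}2^{2-l}\xi_l^+$ satisfies $T\le\xi_2+2/7+\gamma T/2$. Moreover,

$$0.74\big(1-\tfrac\gamma2\big)\big(1-\tfrac{2\gamma}3\big)-\xi_2-\tfrac27\ge0.141-0.489\gamma+0.434\gamma^2>0,$$

since the last quadratic has negative discriminant. Hence $T\le0.74(1-2\gamma/3)$, and (8) gives $\Omega\le0.74\cdot\frac23<\frac12$. We have $u_1\ge\frac12$, and

$$X_1-\tfrac12=\tfrac14(\delta-1)(2\delta^2-7\delta+2)\ge0.$$

Since $u(1-u^2)\le0.385$, the negative terms of $D_0$ total at most $0.74\cdot0.385<0.285$. On the other hand, $X_0\ge0.288$ because $u_1\in[0.5,0.8]$.

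**Range $1/4\le\delta\le2/5$.** Here $u_2\in[0.648,0.748]$, $u_2'\ge0.54$, and $\xi_2\le0.02$. By (10), $u_3'\ge0.12$, so we take $J=4$. Also $m_2\le0.56$ and $w_3\le0.77$, which gives $u_3\le0.644$. Hence $\Omega\le0.375$, while $X_1\ge0.42$ and $X_0+\tilde X_0\ge0.205+0.177=0.382$.

**Range $1/8\le\delta\le1/4$.** Here $u_2\in[0.747,0.86]$, $u_2'\ge0.785$, and $\xi_2\le-0.074$. Then $u_3\ge0.558$, $\xi_3\le0.231$, and $u_3'\ge0.649$. By (10), $u_4'\ge0.08$, so we take $J=5$. The upper recursion gives $u_3\le0.805$, $u_4\le0.737$, and $u_5\le0.658$. Hence $\Omega\le0.1875$, while $X_1\ge0.24$ and $X_0+\tilde X_0\ge0.113+0.175$.

**Range $0<\delta\le1/8$.** Here $u_2\ge0.859$ and $u_2'\ge1$. While the earlier derivatives are nonnegative, (7) gives

$$u_{i+1}'\ge\tfrac74u_iu_i'+u_i^2-1.$$

Let $k\ge3$ be the first index with $u_k<0.8$. Then $u_i'\ge1$ for $2\le i\le k$. If there is no such index, all derivatives are nonnegative, and we take $J=\infty$ and $\Omega=0$.

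Otherwise $u_k\ge0.64$, so $u_{k+1}'>0$, and we take $J=k+2$. The upper recursion gives $u_{k+1}\le0.685$, $u_{k+2}\le0.536$, and $u_i\le0.38$ for $i>J$. By (11), $\Omega\le0.86\cdot2^{-k}$.

For $i\ge2$ we have $w_i\ge0.7$, and hence $1-u_i\le2(1-u_{i-1})+0.3\delta$. It follows that $0.2<1-u_k\le0.4\cdot2^k\delta$. Thus $\Omega\le1.72\delta$, while $X_1\ge1.97\delta$ and $X_0+\tilde X_0\ge0.9\delta+1.59\delta$.

In the last three ranges, $u_1\ge0.8>\Omega$. This completes Step 3.

*Step 4: the correct scale.* If $\delta>c_0/2$, the bound $D_0\ge c\delta$ already gives $D_0\ge c\min\{1,V\delta\}$. Otherwise, (6), (7), and $w_i'\ge0$ give

$$2^{-i}u_i'\ge\gamma u_{i-1}\,2^{-(i-1)}u_{i-1}'-2\delta.$$

For small $c_0$, it follows that

$$2^{-i_0}u_{i_0}'\ge\tfrac14\prod_{1\le i<i_0}(\gamma u_i)-2i_0\delta\ge\tfrac18.$$

By Lemma 5, the height-$i_0$ term of $D_0$ is at least $c2^{i_0}\delta\ge c\min\{1,V\delta\}$. The negative terms total at most $X_1\le9\delta/4$. Combining this with $D_0\ge c\delta$ again gives $D_0\ge c\min\{1,V\delta\}$.

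Since $D_1,D_2\ge0$ and $\sigma_0\ge1/q$, we conclude that $-\hat F'\ge cQ/\delta$. □

### B.4 Proof of Theorem 1

*A combined drive.* We claim that there is a constant $A$ such that, whenever $\delta_1=\delta_2$,

$$\sum_hA_h\delta_h\partial_{\delta_h}F\ge cQ,\qquad A_1=A_2=1,\quad A_f=A.\tag{12}$$

Consider $\hat F$ first. By Lemma 6 and the second-derivative bound in Lemma 3, there is a constant $\epsilon_0\in(0,1)$ such that the child terms total at least $cQ$ when $\delta_f\le\epsilon_0\delta_1$. The function term is nonnegative by Lemma 5. When $\delta_f>\epsilon_0\delta_1$, the function term is at least $cA\epsilon_0Q$ and the child terms are at least $-CQ$. A large $A$ therefore works for $\hat F$.

For large $K$, Lemma 3 transfers the inequality to $F$. Together with Lemma 5, it also gives $cQ\le F\le CQ$.

*Descent.* Reflecting the tree preserves the task, so $F$ is symmetric in $x_1,x_2$. Hence $\delta_1=\delta_2$ along (2). Since $d\delta_h/dx_h=-\gamma_h\delta_h$, Lemma 3 gives

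$$|\partial_{x_h}F|\le C\gamma_h\delta_hQ/\delta,\qquad\|\nabla_x^2F\|\le CV.\tag{13}$$

Write $F_t=F(x_t)$. For $\alpha\le c/V$, we obtain $F_{t+1}\le F_t-\frac\alpha2\|\nabla F(x_t)\|^2$.

*Entry.* Let $o_h=\delta_h/\gamma_h=(N_h-1)e^{-x_h}$, and define the potential

$$\Phi=-\sum_hA_h(o_h+\log o_h).$$

One step changes $x_h$ by $\zeta_h=\alpha\gamma_h\delta_h\partial_{\delta_h}F$, and $|\zeta_h|\le C\alpha\gamma_hQ\le1$. Use $1+o_h=1/\gamma_h$, the inequality $1-e^{-\zeta}\ge\zeta-\zeta^2$ for $|\zeta|\le1$, and (12). They give

$$\Phi_{t+1}-\Phi_t\ge\sum_hA_h\big(\zeta_h/\gamma_h-o_h\zeta_h^2\big)\ge c\alpha Q-C\alpha^2Q^2\ge c'\alpha Q.$$

Initially $\Phi_0\ge-CV$. By (13), each step increases $1/o_h$ by at most $2|\zeta_h|/o_h\le C\alpha V$. Hence $\Phi_t\le C\log(1+C\alpha Vt)$.

Fix a small constant $\bar\delta$, and take $K$ large enough that $V\bar\delta\ge1$. If $\delta>\bar\delta$ at all steps before $t$, then

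$$c\bar\delta V\alpha t\le CV+C\log(1+C\alpha Vt).$$

This forces $\alpha t\le C$. Therefore $\delta\le\bar\delta$ at some time $t_0\le C/\alpha$.

*Rate.* For $t\ge t_0$, descent gives $cQ\le F_t\le CV\bar\delta$, with constants independent of $\bar\delta$. If $\bar\delta$ is small enough, then $\delta\le1/2$ at all these times. All $\gamma_h$ are then at least $1/2$, so (12) gives $\|\nabla F(x_t)\|\ge cF_t$. Thus $1/F_{t+1}\ge1/F_t+c\alpha$, which proves the upper bound.

For the lower bound, (13) gives $\|\nabla\log F\|\le C$. Hence $F_{t+1}\ge F_te^{-C\alpha F_t}$. Since $\alpha F_t$ is bounded, $1/F_{t+1}\le1/F_t+C\alpha$. Finally, $F_0\ge cV$. □

## C Proof of Proposition 1

Set $\gamma_2=\gamma_f=0$. By Lemma 4, $a_S=0$ whenever $S$ contains the top gate or $S_2\ne\varnothing$. For every other nonempty $S$, the hypothesis gives

$$Y_S=\mathsf C(\nu;Y_{S_1},\pi)=(\mathbf 1^\top Y_{S_1})\,\pi=0.$$

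Let primes now denote $\partial/\partial\gamma_1$. Then

$$\partial_{\delta_1}\hat F=2^{K-1}\|\pi\|_2^2\sum_{i\le K}2^{1-i}(1-m_i)m_i'.$$

At $\gamma_1=1$, the recursion (4) gives

$$m_i=\tfrac12m_{i-1}w_i,\qquad m_i'=\tfrac12\big[w_i(m_{i-1}-w_i+m_{i-1}')+m_{i-1}w_i'\big].$$

Thus $m_1=1/4$, $m_1'=1/8$, $m_2=9/128$, and $m_2'=-25/512$. For $i\ge3$, induction gives $m_{i-1}\le9/128$, $w_i\ge9/16$, $w_i'\le1/32$, and

$$m_i'\le-0.137+\tfrac9{32}m_{i-1}'.$$

Hence $m_3'\le-0.15$, and $m_i'\le-0.179$ for $i\ge4$. As $K\to\infty$, the sum therefore tends to a limit of at most

$$\frac3{32}-\frac{119}{128}\Big(\frac{25}{1024}+\frac{0.15}4+\frac{0.179}4\Big)<-0.005.$$

The point $x=(2\log V,0,0)$ has $x_1\le b_*$ and $\boldsymbol\delta=(0,1,1)+O(1/V)$. By Lemma 3, $\partial_{\delta_1}F\le-cV$ there for large $K$. Thus $-\partial_{x_1}F=\gamma_1\delta_1\partial_{\delta_1}F<0$. □

## D Proofs of Theorem 2 and Corollary 1

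### D.1 Proof of Theorem 2

Constants now depend on the task and $\kappa$, but not on $M$, $d$, or $\alpha$. Put $\varepsilon_t=1/(1+\alpha t)$. Theorem 1 or Theorem 3 of [A], together with the boundedness of $F$, gives $F(x_t)\le C\varepsilon_t$.

Set $t_1=\lceil C_1M^8/\alpha\rceil$, where $C_1\ge1$ is a constant chosen in Step 3. Since $\alpha\le1$ and $\|\nabla F\|\le CF$,

$$\sum_{t\le t_1}\alpha\varepsilon_t\le C\Lambda,\qquad\sum_{t\ge0}\alpha\varepsilon_t^{3/2}\le3,\qquad\max_{t\le t_1}\|x_t\|\le C\Lambda.\tag{14}$$

Let $P=BRB^\top/s$ and $H=B^\top PB=GRG/s$. Define, head by head,

$$U_t=W_t-x_tP,\qquad Y_t=B^\top U_tB,\qquad E_t=Z_t-x_tR=Y_t+x_t(H-R).$$

We first prove that $\|E_t\|_{\max}\le1$ for all $t\le t_1$. This holds at $t=0$. Each one-step estimate below uses the bound only at the current time, so we may argue by induction.

Suppose that $\|E_t\|_{\max}\le1$. By Lemma 2, all wrong masses are at most $C\sqrt{\varepsilon_t}$ on the segment from $x_tR$ to $Z_t$. For each instance, let $A_t$ be the Hessian of $\ell$ averaged over this segment. Lemma 1 gives

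$$\mathcal L(W_t)\le C\varepsilon_t,\qquad-C\varepsilon_t^{3/2}I\preceq A_t\preceq C\varepsilon_tI.\tag{15}$$

Let $N_t=\nabla_Z\mathcal L(Z_t)-\nabla_Z\mathcal L(x_tR)$. It is the expectation of $A_tE_t[\iota]$, placed in the rows and columns selected by $\iota$. By (1) and (2),

$$U_{t+1}=U_t-\eta BN_tB^\top,\qquad Y_{t+1}=Y_t-\eta GN_tG.$$

We will twice use the following consequence of $|1-z|\le1+z^2$ for $z\ge0$. For a symmetric operator $S$,

$$-C\alpha\varepsilon_t^{3/2}I\preceq S\preceq C\alpha\varepsilon_tI\quad\Longrightarrow\quad\|I-S\|_{\rm op}\le1+C'\alpha\varepsilon_t^{3/2}.\tag{16}$$

*Step 1: mean-square error.* Put $\|E\|_*^2=\mathbb E\|E[\iota]\|_F^2$. Let $\mathcal T$ map $U$ to the random array $(B^\top UB)[\iota]$, equipped with the mean-square norm. We have $(b_j^\top Ub_k)^2\le\|Ub_k\|_2^2$, and each identity is uniformly distributed. Hence $\|\mathcal T\|^2\le C\|G\|_{\rm op}/M$, and so $\eta\|\mathcal T\|^2\le C\alpha$. The update reads

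$$U_{t+1}=(I-\eta\mathcal T^*A_t\mathcal T)U_t-\eta\mathcal T^*A_t\big(x_t(H-R)\big)[\iota].$$

By (15) and (16),

$$\|U_{t+1}\|_F\le(1+C\alpha\varepsilon_t^{3/2})\|U_t\|_F+C\eta\|\mathcal T\|\,\varepsilon_t\Lambda\Delta.$$

Multiply by $\|\mathcal T\|$ and sum using (14). This gives

$$\|E_t\|_*\le C\Delta\Lambda^2.\tag{17}$$

*Step 2: entrywise error.* Let $y_k=((Y_t^h)_{kk})_h$ collect the diagonal entries of token $k$, and let $p_t=\max_k\|y_k\|_2$. Let $o_t$ be the largest absolute off-diagonal entry of $Y_t$. Then

$$e_t:=\|E_t\|_{\max}\le p_t+o_t+C\Lambda\Delta.$$

A given token occurs in an instance with probability at most $C/M$. A given pair occurs with probability at most $C/M^2$. For each head, $N_t$ therefore satisfies three bounds:

- each off-diagonal entry is at most $C\varepsilon_te_t/M^2$ in absolute value;
- each row and each column has $\ell_1$ norm at most $C\varepsilon_te_t/M$;
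- the absolute values of all entries sum to at most $C\varepsilon_t\|E_t\|_*$.

Since $\|G\|_{\rm op}\ge1$, we have $\eta\le\alpha M/s\le\kappa\alpha M$. Put $\tau=\Delta\Lambda^2(1+M\mu^2/s)$. Split each factor $G$ into its diagonal and off-diagonal parts, and use (17). This gives

$$\eta\,\big|(GN_tG)_{jk}-G_{jj}G_{kk}(N_t)_{jk}\big|\le C\alpha\varepsilon_t(\mu e_t+\tau).\tag{18}$$

For the off-diagonal entries, it follows that

$$o_{t+1}\le o_t+C\alpha\varepsilon_t\big[(\mu+1/M)(p_t+o_t)+\tau\big].\tag{19}$$

For the diagonal, consider the event $\iota(v)=k$ for a node $v$, and split $E_t[\iota]$ into three parts.

- The entries at $(v,v)$ are the diagonal errors of token $k$. They are multiplied by a principal block of $A_t$.
- The off-diagonal entries are at most $o_t+C\Lambda\Delta$ in absolute value.
- Each other diagonal entry belongs to a uniformly random token different from $k$. Its conditional expected size is at most $C\|E_t\|_*$.

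Averaging gives a symmetric matrix $\bar A_k$ that obeys the spectral bounds in (15), such that

$$M\big((N_t^h)_{kk}\big)_h=\bar A_ky_k+O\big(\varepsilon_t(o_t+\tau)\big).$$

Apply (16) to $S=\eta G_{kk}^2\bar A_k/M$, and use (18). We obtain

$$p_{t+1}\le(1+C\alpha\varepsilon_t^{3/2})p_t+C\alpha\varepsilon_t(o_t+\mu p_t+\tau).\tag{20}$$

By (19) and (20), the weighted sum $v_t=p_t+\Lambda o_t$ satisfies

$$v_{t+1}\le\Big(1+C\alpha\varepsilon_t^{3/2}+C\alpha\varepsilon_t\big[\Lambda^{-1}+(\mu+1/M)\Lambda\big]\Big)v_t+C\alpha\varepsilon_t\Lambda\tau.$$

Since $\Lambda^2/M$ is bounded, (14) yields $e_{t+1}\le e^{C(1+\mu\Lambda^2)}\Lambda^2\tau$. This is at most one by (3), which closes the induction.

*Step 3: all later times.* The constants in (15) do not depend on $C_1$. For any fixed small $c_1$, we can therefore choose $C_1$ so that $\mathcal L(W_{t_1})\le c_1/M^2$.

While $\mathcal L\le c_1/M^2$, Lemma 2 bounds all wrong masses by $C\sqrt{c_1}$. Condition (3) implies $\Delta\le1/4$, so moving every head in direction $P$ raises each gap at a rate in $[1/2,3/2]$. By Lemma 1(c),

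$$-\sum_h\langle\nabla_{W^h}\mathcal L,P\rangle\ge\mathcal L/2.$$

Since $H\succeq0$, we have $\|P\|_F^2=\operatorname{tr}(RH)/s\le\operatorname{tr}(H)/s\le2M/s$. The Cauchy–Schwarz inequality now gives $\eta\|\nabla\mathcal L\|^2\ge c\alpha\mathcal L^2$.

The tokens have norm at most one. Lemma 1(b) therefore gives $\|\nabla\mathcal L\|\le C\mathcal L$ and $\|\nabla^2\mathcal L\|\le C\mathcal L$ in the parameters $W$. Also, $\eta\mathcal L\le\kappa c_1$. For small $c_1$, the loss at most doubles along a step, and the Hessian has norm at most $1/\eta$ there. Hence

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\tfrac\eta2\|\nabla\mathcal L(W_t)\|^2\le\mathcal L(W_t)-c\alpha\mathcal L(W_t)^2.$$

The condition $\mathcal L\le c_1/M^2$ thus persists, and $1/\mathcal L$ grows by at least $c\alpha$ per step after $t_1$. Together with (15), this proves the theorem. □

### D.2 Proof of Corollary 1

We use Hoeffding's inequality and two further standard facts (Vershynin, 2018, Theorems 4.4.5 and 2.8.1). A $d\times M$ random sign matrix has norm at most $C(\sqrt d+\sqrt M+u)$ with probability at least $1-2e^{-u^2}$. A sum of at most $M$ independent centered variables, each of subexponential norm at most $a$, has absolute value at most $Ca(\sqrt{Mu}+u)$ with probability at least $1-2e^{-u}$.

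Condition on $b_j$ and $b_k$. For $l\notin\{j,k\}$, the products $G_{jl}G_{lk}$ are independent, with mean $G_{jk}/d$ and subexponential norm at most $C/d$. A union bound shows that, with probability at least $1-1/M$, the following hold for all $j,k$:

$$\|G\|_{\rm op}\le Cs,\qquad\mu\le C\sqrt{\Lambda/d},\qquad|(G\mathbf 1)_j-1|\le C\sqrt{M\Lambda/d},$$

$$\big|(G^2)_{jk}-s\mathbf 1\{j=k\}\big|\le2s\mu+C\sqrt{M\Lambda}/d.$$

Now use $GRG=G^2-(G\mathbf 1)(G\mathbf 1)^\top/M$ and $s\ge\max\{1,2\sqrt{M/d}\}$. For $d\ge\Lambda$, they give $\Delta\le C\sqrt{\Lambda/d}$. Moreover, $M\mu^2/s\le d\mu^2\le C\Lambda$, and $\mu\Lambda^2\le1$ under our assumption on $d$. The left side of the second inequality in (3) is therefore at most $C\sqrt{\Lambda^{11}/d}$. □

## E Proof of Theorem 3

Only the function head has a choice, so (W) holds trivially. If the root has identity $k$ and the leaf has identity $j$, then

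$$\ell=\tfrac12(1+e^{g_{jk}})^{-2},\qquad g_{jk}=(b_k-b_j)^\top Wb_k.$$

The negative derivative in the gap is $\varphi(g)=e^g/(1+e^g)^3>0$, so (P) holds. The singular values of $B$ are $1$ and $\sqrt{10}\pm3$.

Put $n=M-2\ge44$, $\bar e=\frac1n\sum_{j\ge3}e_j$, and $v=We_1$. Let $a=g_{21}=\langle b_1-b_2,v\rangle$. By symmetry, the gaps $g_{j1}$ with $j\ge3$ share the value $r=\langle e_1-\bar e,v\rangle$.

With $\eta'=\eta_t/(M(M-1))$, one step adds to $v$ the vector

$$\eta'\sum_{j\ne k}\varphi(g_{jk})\,\langle b_k,e_1\rangle\,(b_k-b_j).$$

Only $k=1$ and $k=2$ contribute. The table lists these terms and their effects per unit coefficient.

| Direction | Coefficient divided by $\eta'$ | Effect on $r$ | Effect on $a+2r$ |
|---|---|---|---|
| $b_1-b_2$ | $\varphi(a)$ | $-5$ | $16$ |
| $e_1-\bar e$ | $n\varphi(r)$ | $1+1/n$ | $-3+2/n$ |
| $b_2-b_1$ | $6\varphi(g_{12})$ | $5$ | $-16$ |
| $b_2-e_j$, $j\ge3$ | $6\varphi(g_{j2})$ | $6+1/n$ | $-19+2/n$ |

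We claim that $r\ge0$ and $a+2r\le0$ at every step. Both hold initially. When they hold, $\varphi(a)\le e^a\le e^{-2r}\le8\varphi(r)$. The last two rows have favorable signs, so the next iterate satisfies

$$r_{\rm new}-r\ge\eta'\varphi(r)(n+1-40)\ge0,$$

$$(a+2r)_{\rm new}-(a+2r)\le\eta'\varphi(r)(130-3n)\le0.$$

This proves the claim, and hence $g_{21}\le0$ at all times. The corresponding instance has probability $1/(M(M-1))$ and loss at least $1/8$. □

## F Proof of Theorem 4

Each wrong candidate receives attention at most $e^{-g(Z)}$. Since $A_n\ge1$, Lemma 1(a) gives $\ell\le\Gamma\min\{1,e^{-2g(Z)}\}$ on the test tree.

When $\alpha t\le M^8$, Appendix D.1 gives $\|E_t\|_{\max}\le1$, so $g(Z_t)\ge\min_hx_{h,t}-2$. The first bound of Lemma 2 then yields $\ell\le C\Gamma F(x_t)\le C\Gamma/(1+\alpha t)$.

At any time, the second bound of Lemma 2 yields $\ell\le C\Gamma M^2\mathcal L(W_t)$. Theorem 2 completes the proof. □
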